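Claude

*Autonomous unpublished manuscript*

*Research Note*

# Potential-Based Shaping is Exponentially Weaker than Q-Value Initialization

## Abstract

Wiewiora (2003) showed that any shaping potential can be replaced by a choice of initial Q-values. In this note, we ask the reverse question. If some initialization brings a Q-learner to the goal quickly, must some potential do nearly as well?

We prove that the answer is no. We give a family of stochastic tasks in which a simple initialization finds the goal in a constant expected number of episodes, while *every* potential requires exponentially many. The potential may be chosen with full knowledge of the task and may have any sign and magnitude. The result holds for greedy and ε-greedy Q-learning, with any fixed learning rate and discount rate in (0,1). We prove a second separation for undiscounted tasks with action penalties.

## 1. Shaping and Initialization

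Ng, Harada, and Russell (1999) guide a learner by adding the reward

$$F(s,s')=\gamma\Phi(s')-\Phi(s)$$

to each transition, where $\Phi$ is a *potential* on the states. This preserves optimal policies. In episodic tasks the guarantee requires $\Phi=0$ at terminal states (Grześ, 2017), which we assume throughout.

Wiewiora (2003) compared a shaped Q-learner that starts from $Q_0(s,a)$ with an unshaped one that starts from $Q_0(s,a)+\Phi(s)$. After any common sequence of experiences, their values differ by exactly $\Phi(s)$. Under a greedy or ε-greedy policy their trajectories therefore have the same distribution. We take $Q_0$ to be independent of the action, so that all advice comes through shaping. Absorbing $Q_0$ into $\Phi$, we define the *$\Phi$-learner* as the unshaped learner that starts from $Q(s,a)=\Phi(s)$.

A potential thus yields only initializations in which the actions of each state are tied. In deterministic tasks this restriction costs little. With $\Phi=V^*$, optimal actions keep their values, and every other action leaves the greedy set after one trial. We show that in stochastic tasks the cost can be exponential.

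The closest earlier work is that of Wiewiora, Cottrell, and Elkan (2003), who introduced state-action potentials so that advice could name an action directly. Our results show that such an extension can be necessary for efficient learning. The familiar exponential lower bounds for Q-learning concern particular initializations (Koenig & Simmons, 1996; Jin et al., 2018, Appendix A). Müller and Kudenko (2025) identify limits of rescaling a potential by examining the first updates. Dann et al. (2022) show that shaping does not change their complexity measure for a learner that refits its values from all past data, and they attribute the observed benefits of shaping to initialization effects. We bound those effects themselves. We know of no earlier superpolynomial lower bound for Q-learning that holds for all potentials at once.

## 2. New Results

The learner updates its values by

$$Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\big(r+\gamma V(s')\big),\qquad V(s)=\max_aQ(s,a),$$

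with $V=0$ at terminal states. We call $r+\gamma V(s')$ the *target*. With probability $\epsilon$ a step is *exploratory* and uses a uniformly random action. Otherwise it is *greedy* and uses a uniformly random maximizer.

The task $M_n$ is a chain $s_1,s_1',s_2,s_2',\dots,s_n,s_n'$ followed by a goal, together with a pit. Episodes start at $s_1$ and end at the goal or the pit. Entering the goal pays 1, and all other rewards are 0. Each nonterminal state has $n$ actions. Let $p=n^{-2}$.

- At a *gate* $s_i$, action $g$ advances with probability $p$. Action $b$ advances with probability $p$ and enters the pit with probability $p$. Otherwise both stay at $s_i$.
- At a *link* $s_i'$, action $g$ always advances.
- All other actions are *idle*: they leave the state unchanged.

The optimal policy always chooses $g$. It reaches the goal with probability one, in $n^3+n$ expected steps. The task is easy even without advice: an agent that chooses randomly among the actions that have never led it to the pit loses at most $n$ episodes.

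**Theorem 1** *Fix $\alpha,\gamma\in(0,1)$ and $\epsilon\in[0,1)$. There is a $c>0$ such that the following hold in $M_n$ for all large $n$.*

*(a) If $g$ is initialized to $0$ and all other actions to $-1$, the learner reaches the goal in $O(1)$ expected episodes and $O(n^3)$ expected steps.*

*(b) For every $\Phi$, the $\Phi$-learner reaches the goal within $e^{cn}$ episodes with probability at most $2/n$.*

Constants in this section, including the threshold for "large $n$", depend only on $\alpha,\gamma,\epsilon$. Put $\beta=1-\alpha+\alpha\gamma$, and fix an integer $C$ with $\beta^C<\min(\alpha\gamma,\,1-\alpha,\,1/2)$.

The idea is that no potential can cancel the discounting of a self-loop. The random waiting time at a gate therefore perturbs the values far more than an occasional visit to the pit does.

We study one gate at a time. Call a move to the next state of the chain a *pass*, a move to the pit a *fall*, and a use of $g$ or $b$ an *attempt*. We let each attempt at a gate draw an independent symbol: "pass" with probability $p$, "hazard" with probability $p$, and "neither" otherwise. A hazard causes a fall if the action is $b$.

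Give each state its own source of randomness for its actions and transitions. Let $X_l$ be the value of $V(s_i')$ at the $l$th pass from $s_i$. These *inputs* are determined by the sources of the states after $s_i$, and we condition on those sources. Counting only its own steps, the gate is then a self-contained process. Its target is $\gamma X_l$ at pass $l$, zero at a fall, and $\gamma V(s_i)$ otherwise. We drop the state from the notation.

Let $A_g$ and $A_b$ count the uses of $g$ and $b$ through pass $j$, and let $D$ count the falls. By optional stopping,

$$\mathbb E[A_g+A_b]=jn^2,\qquad \mathbb E D=p\,\mathbb E A_b=\mathbb E[\text{number of the first } j \text{ passes made by } b].\tag{1}$$

This requires that every visit to a state end almost surely. That is clear if $\epsilon>0$. It also holds if $\epsilon=0$ and $\Phi\ge0$, since positive idle values decay geometrically when used and ties at zero are broken randomly.

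**Lemma 1** *Suppose $\epsilon>0$ or $\Phi\ge0$. There is a constant $\kappa>0$ such that, for large $n$, every gate satisfies $\mathbb E D\ge\kappa j$ for all $j\le2^n$.*

*Proof of Theorem 1:* (a) Until the goal is reached, all targets are zero. The value of $g$ stays zero and the other values stay negative. A visit to a gate therefore ends in a pass with probability at least $(1+\frac{\epsilon}{(1-\epsilon)n})^{-1}$. Each episode succeeds with probability at least $e^{-\epsilon/(1-\epsilon)}$ and takes $O(n^3)$ expected steps.

(b) Suppose first that $\epsilon=0$ and $\Phi(s)<0$ at some state. On its first visit to $s$, the learner picks an idle action with probability at least $1-2/n$. That action becomes the unique maximizer and remains so forever, so the goal is never reached.

In every other case Lemma 1 applies. The number of hazards before pass $j$ has mean $j$ and variance $2j$, so $\mathbb E D^2\le3j^2$. The Paley–Zygmund inequality gives

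$$\Pr(D\ge\kappa j/2)\ge q:=\kappa^2/12 .$$

Let $N_i$ be the number of visits to $s_i$ until the goal is first reached, where a visit lasts until the state is left, and set $N_{n+1}=1$. Then $N_i=N_{i+1}+D$ with $j=N_{i+1}$, and $N_{i+1}$ is determined by the sources after $s_i$.

Reveal the sources from the goal backward. At each gate, with conditional probability at least $q$, either $N_{i+1}>2^n$ or $N_i\ge(1+\kappa/2)N_{i+1}$. By a Chernoff bound, with probability at least $1-e^{-qn/8}$,

$$N_1\ge\min\big(2^n,\,(1+\kappa/2)^{qn/2}\big).$$

Since $N_1$ is the number of episodes, the theorem follows. □

We prove Lemma 1 first for the greedy learner. Call the table of a state *level* if $\min Q\ge(1-\alpha)\max Q$.

**Lemma 2** *Let $\epsilon=0$ and $\Phi\ge0$.*

*(i) A step other than a pass raises no value, and keeps a level table level.*

*(ii) If a table is not level, the action used last is its unique maximizer.*

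*(iii) The inputs satisfy $X_l\ge(1-\alpha)^{l-h+1}X_h$ for $h\le l$.*

*Proof:* All values and targets are nonnegative. A step other than a pass multiplies a maximal value by $\beta$ or $1-\alpha$, which gives (i).

For (ii), we show by induction that $(1-\alpha)Q(a)\le\min Q$ for every $a$ except possibly the action used last. This holds initially. If a different action is now chosen, the table is level. So in either case the inequality holds for every action not chosen. The update preserves it, because the new value is at least $(1-\alpha)$ times the old maximum.

By (i) and (ii), the table of a link is either level or maximized by $g$. Hence $Q(g)\ge(1-\alpha)V$ there. Each visit uses $g$ once and retains at least a fraction $1-\alpha$ of its value. This gives (iii). □

*Proof of Lemma 1 for $\epsilon=0$:* By (1), it suffices to show that each pass $j\le2^n$ is made by $b$ with probability bounded away from zero.

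If the gate has potential zero, its values remain zero until the first positive input. The action that receives this input is used forever after. Each pass is then made by $b$ with probability $1/2$. So assume that the potential, and hence every value, is positive.

Call a pass *level* if the table just before it is level. The first pass is level. By Lemma 2, any pass that is not level is made by the same action as the preceding pass. Let $P_i^a$ be the probability that the last level pass among the first $j$ is pass $i$, and that it is made by $a$. We compare $P_i^b$ with $P_i^g$.

Suppose $a$ makes pass $i$ from a level table $Q$. Let $f_a(Q)$ be the probability that none of passes $i+1,\dots,j$ is level. Let $\mu$ be the smallest value of the other actions, and let $y_l^a$ be the value that $a$ would have just before pass $l$ if it were used at every step. By Lemma 2, the event defining $f_a(Q)$ is

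$$(1-\alpha)\,y^a_l>\mu\qquad(i<l\le j).\tag{2}$$

Put $\delta=\alpha(1-\alpha)^{3n+1}2^{-n}$. We claim that

$$\max Q'\le\delta\min Q\quad\Longrightarrow\quad f_b(Q')\ge f_g(Q)-4^{-n}.\tag{3}$$

This is trivial if $i=j$. Otherwise, run both processes on the same symbols and suppose that (2) holds for $g$. Write $x_l=\alpha\gamma X_l$, and let $z_l$ be the value of $g$ just after pass $l$. Since $Q$ is level,

$$z_i\le\mu+x_i<(1-\alpha)z_i+x_i,$$

so $z_i<x_i/\alpha$. Also $z_l\le(1-\alpha)z_{l-1}+x_l$ for $l>i$. Lemma 2(iii) now gives

$$z_l\le\frac{j\,x_l}{\alpha(1-\alpha)}\qquad(i\le l<j).$$

Suppose $G$ attempts lie strictly between passes $l$ and $l+1$, and $H$ of them are hazards. Then $y^g_{l+1}=\beta^Gz_l$ and $y^b_{l+1}\ge\beta^G(1-\alpha)^Hx_l$. Except with probability $j2^{-3n}\le4^{-n}$, every such $H$ is at most $3n$. In that case $y^b_{l+1}\ge\delta y^g_{l+1}$ for $i\le l<j$, and (2) holds for $b$. This proves (3).

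Next we show that a slightly longer wait before pass $i$ produces such a table $Q'$. Condition on the history through pass $i-1$, and continue the process with symbols conditioned not to be passes. Let $a_m$ be the action of the $m$th attempt in this continuation, and $Q^m$ the table just before it. The true process follows the continuation until an independent geometric attempt, so

$$P_i^a=\mathbb E\sum_{m\ge1}p(1-p)^{m-1}\,\mathbf 1\{Q^m\text{ is level},\ a_m=a\}\,f_a(Q^m).\tag{4}$$

Choose $L=O(n)$ with $\beta^{L/2}\le(1-\alpha)^2\delta$. If $Q^m$ is level, so are all later tables in the continuation. One of $g,b$ makes at least half of the next $L$ attempts, so $\max Q^{m'}\le\delta\min Q^m$ whenever $m'\ge m+L$. Moreover, $b$ makes one of any $C+1$ consecutive attempts, since $C$ uses of $g$ would take its value below that of $b$.

Map each term of (4) with $a_m=g$ to the first $m'\ge m+L$ with $a_{m'}=b$. This map is at most $(C+1)$-to-one. It multiplies the geometric weight by at least $(1-p)^{L+C}\ge1/2$. By (3),

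$$P_i^b\ge\frac{P_i^g-4^{-n}}{2(C+1)} .$$

Summing over $i\le j$ shows that $b$ makes pass $j$ with probability at least $1/(4C+6)$. □

With exploration, negative potentials no longer trap the learner, and we must allow arbitrary signs. We use the following fact: *once a value is nonnegative, it stays nonnegative, provided the action is idle or the state has negative potential.*

To see this, work backward along the chain. For an idle action the claim is immediate. At a state with negative potential, all values stay negative until a pass has a positive target. By the claim for the next state, whose $V$ stays nonnegative once it is so, all later passes have nonnegative targets. (At the last link this target is always 1.) An action with a nonnegative value then receives only nonnegative targets.

The next lemma shows that actions with nonnegative values keep $g$ from dominating the greedy steps.

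**Lemma 3** *Let $\epsilon>0$, and let $W$ be a nonempty set of actions that excludes $g$. Suppose their values are nonnegative from some stopping time on. Counting steps from that time through pass $j$,*

$$\mathbb E[\text{greedy uses of }g]\le\frac{C+1}{|W|}\,\mathbb E[\text{uses of }W]+O(jn\log n).$$

*Proof:* Within one visit, $V$ is nonnegative and nonincreasing. Discard the steps until every action of $W$ has been used or the visit ends. Exploration makes this take $O(n\log n)$ expected steps per visit, and the expected number of visits is $j+\mathbb ED\le2j$.

For the rest of the visit, each action in $W$ has value at least $\alpha\gamma V$. From one greedy use of $g$ to the next, $V$ is multiplied by at most $\beta$. Consider $C+1$ successive greedy uses of $g$ with $V>0$. Since $\beta^C<\alpha\gamma$, every action in $W$ must be updated between the first and the last of them. The remaining greedy uses with $V>0$ in this visit therefore number at most $C+C\cdot(\text{uses of }W)/|W|$.

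When $V=0$, all of $W$ is tied for the maximum. A greedy step is then at least $|W|$ times as likely to use $W$ as to use $g$. Summing these bounds proves the lemma. □

At a gate with negative potential, let $\sigma$ be the first step, from the second on, that begins with $g$ a maximizer or with $Q(b)\ge0$. Let $\mathcal E$ be the event that $\sigma=\infty$ or that $Q(b)\ge0$ at $\sigma$.

**Lemma 4** *If $\epsilon>0$ and $n$ is large, then $\Pr(\mathcal E)\ge1/3$.*

*Proof:* Rescale the values and inputs so that the potential is $-1$. The first action is idle with probability $1-2/n$, and we condition on this. Let $w<0$ be the largest idle value.

Consider an auxiliary process in which greedy steps always use a best idle action and every self-loop has target $\gamma w$. It agrees with the true process while $Q(g),Q(b)<w$. In it, $w$ is nondecreasing, is unaffected by attempts, and is multiplied by $\beta$ at each greedy step.

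Let $x$ be $\alpha\gamma$ times the next input. Call $a\in\{g,b\}$ *ripe* if $x\ge-(1-\alpha)Q(a)/2$, and call a pass ripe if its action is ripe. Before the first ripe pass, $Q(g)$ and $Q(b)$ are negative, and an attempt multiplies $|Q(a)|$ by at least $\theta=(1-\alpha)/2$. We exclude three events in the auxiliary process.

First, let $\Gamma_t$ and $K_t$ count the greedy steps and the attempts among steps $2,\dots,t$. Define $\lambda$ by $\theta^{-\lambda}=\sqrt n$. For large $n$, the process $(\beta^{\Gamma_t}\theta^{-K_t})^\lambda$ is a supermartingale, because its mean one-step factor is at most $(1-\epsilon)\beta^\lambda+\epsilon+2/\sqrt n$. So, except with probability $\beta^\lambda=o(1)$, we have $\beta^{1+\Gamma_t}<\theta^{K_t}$ for all $t$. Then $Q(g),Q(b)<w$ until the first ripe pass, and the two processes agree through that pass.

Second, exchange $g$ and $b$ in every exploratory draw, keeping the symbols. This preserves the distribution, the sequence $w$, and the times of the passes. The two actions differ only at hazards, where $b$ has target $0$ and $g$ has target $\gamma w<0$. By induction, the exchanged values satisfy $\tilde Q(b)\ge Q(g)$ and $\tilde Q(g)\le Q(b)$. Ripeness is monotone in the value. So if $g$ makes the first ripe pass in the original run, then $b$ makes it in the exchanged run. Thus $g$ makes the first ripe pass with probability at most $1/2$, and we exclude this event.

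Third, divide time into intervals that end at the passes, and mark an interval as soon as $b$ is ripe in it. A marked interval ends in a pass by $b$ with probability $1/2$. The expected number of marked intervals, through the first that ends this way, is therefore at most 2. We exclude the event that, in one of them, $b$ passes on one of its first $C$ uses after the mark. This event has probability at most $2Cp$.

Suppose none of the three events occurs. If there is no ripe pass, then $\sigma=\infty$. Otherwise $b$ makes the first one. Until then, each use of $b$ other than a pass multiplies $|Q(b)|$ by at most $\beta$, since $|w|<|Q(b)|$. Hence $b$ stays ripe from a mark to the end of its interval, and the first ripe pass ends the first marked interval in which $b$ passes. Since the mark, $|Q(b)|$ has at least halved. So $x\ge(1-\alpha)|Q(b)|$, and the pass makes $Q(b)\ge0$. Thus $\Pr(\mathcal E)\ge1/2-o(1)$. □

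*Proof of Lemma 1 for $\epsilon>0$:* Let $\tau$ be the number of steps through pass $j$. Each action has $(\epsilon/n)\mathbb E\tau$ expected exploratory uses, and this quantity is at most $\mathbb EA_b$.

If the gate has nonnegative potential, apply Lemma 3 from the first step, with $W$ the $n-2$ idle actions. Their expected number of uses is at most $\mathbb E\tau\le(n/\epsilon)\mathbb EA_b$. Hence

$$jn^2=\mathbb E[A_g+A_b]\le O(\mathbb EA_b)+O(jn\log n).$$

If the potential is negative, apply Lemma 3 with $W=\{b\}$, starting at $\sigma$ on $\mathcal E$ and never otherwise. Before $\sigma$, only the first step can be a greedy use of $g$. Hence

$$\mathbb E[(A_g+A_b)\mathbf 1_{\mathcal E}]\le O(\mathbb EA_b)+O(jn\log n).$$

Now $A_g+A_b$ is a sum of $j$ geometric variables, each exceeding $n^2/6$ with probability at least $5/6$. By Lemma 4, the left side is at least $jn^2/36$.

In both cases $\mathbb EA_b=\Omega(jn^2)$, and (1) completes the proof. □

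## 3. Shaping in Undiscounted Tasks

Theorem 1 uses discounting, idle actions, and a pit whose potential is fixed at zero. A separation also holds without any of these. Koenig and Simmons (1996) showed that greedy Q-learning with $\alpha=\gamma=1$, a reward of $-1$ per step and zero initial values finds the goal in polynomial time, in any deterministic task where the goal is reachable from every state. We show that with random transitions no potential restores this guarantee.

The task has states $0,\dots,n$, with start $0$ and goal $n$, and two actions. At $0$ both move right. Elsewhere $g$ moves left or right with equal probability, and $b$ moves left. Every step has reward $-1$.

**Theorem 2** *Let $\alpha=\gamma=1$ and $\epsilon=0$.*

*(a) If $g$ is initialized to $0$ and $b$ to $-n^3$, the learner reaches the goal within $n^3$ steps with probability at least $1-1/n$.*

*(b) Every $\Phi$-learner needs at least $(7/6)^{n-1}$ expected steps. For $n\ge2$, it needs at least $1.04^n$ steps with probability bounded below by a positive absolute constant.*

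*Proof:* We work with the costs $-Q$. A move overwrites the smaller cost at the current state with one plus the smaller cost at the next state.

(a) After $t$ steps every cost of $g$ is at most $t$. For its first $n^3$ steps the learner therefore follows a reflected simple random walk, whose expected time to reach $n$ is $n^2$. Markov's inequality gives the claim.

(b) Fix $0<v<n$. Let $x_t$ be the cost written at the $t$th crossing of the edge between $v-1$ and $v$, and let $x_0=-\Phi(v)$. Even crossings go left. The larger cost at a state never decreases, and a state's costs do not change while the learner is elsewhere. Hence

$$x_{t+1}\le1+x_t\quad(t\ge0),\qquad x_{t+1}\ge1+\min(x_t,x_{t-2})\quad(t\ge2).$$

For $t\ge2$, these give $x_{t-1},x_t,x_{t+1}\ge x_t-1$. The next three terms are then at least $x_t$, and so $x_{t+6}>x_t$.

It follows that if $b$ makes a left move from $v$ and $g$ makes the next three, then $g$ costs more than $b$, and the next action at $v$ is $b$.

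Consider a run that reaches the goal. At $v$, let $U_v$ count the right moves, $Y$ the left moves made by $g$, and $B$ the uses of $b$. Then $U_{v-1}=1+Y+B$. If the first action at $v$ is $b$, we have shown that $Y\le3B-1$, and so $U_{v-1}\ge\frac43(1+Y)$.

We now use the classical branching description of edge crossings (Kesten, Kozlov, & Spitzer, 1975). Draw in advance the outcomes of $g$ at each state, and the fair coin that breaks its initial tie. Let $Y_v(z)$ count the left outcomes at $v$ before the $z$th right outcome. It has mean $z$ and variance $2z$. Let $\rho_v=4/3$ if the coin selects $b$, and $\rho_v=1$ otherwise. Define

$$Z_{n-1}=1,\qquad Z_{v-1}=\big\lceil\rho_v\,(1+Y_v(Z_v))\big\rceil .$$

By induction $U_v\ge Z_v$, so the time to reach the goal is at least $Z_0$, whatever $\Phi$ is. Independence gives $\mathbb EZ_{v-1}\ge\frac76\mathbb EZ_v$, which proves the first claim.

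For the second, note that $\mathbb E\ln\rho_v>\ln1.1$. So, with probability bounded away from zero, $\rho_{n-2}\cdots\rho_{n-1-r}\ge1.1^r$ for all $1\le r\le n-2$. Independently, $Z_{n-2}\ge k$ with probability at least $2^{-k}$, for any fixed integer $k$. Condition on both events.

By Chebyshev's inequality, $\Pr(Y_v(z)<0.95z)\le800/z$. Thus $Z_{n-2-r}\ge k\cdot1.045^r$ for all $r\le n-2$, except with probability at most $\sum_{r\ge0}800/(k\cdot1.045^r)$. This is below $1/2$ for a large constant $k$. □

## 4. Conclusion

Every potential is an initialization, but the best potential can be exponentially slower than the best initialization. This includes $V^*$ and every rescaling or shift of it. Knowledge about which action to take should therefore be supplied through action-dependent initial values or state-action advice, since converting it into a potential can destroy its benefit.

In both constructions, the bad action has no nonterminal successor of its own for a potential to mark. If every suboptimal action in $M_n$ first led to a private intermediate state, a potential of $-1$ on those states and $0$ elsewhere would demote each such action after one trial.

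Our proofs concern Q-learning with a fixed learning rate. They do not cover decreasing learning rates, Boltzmann exploration, or undiscounted learning with $\alpha<1$. We leave these cases open.
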